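# Regular Certificates or Turing Power: Dichotomies for History-Constrained Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which guard languages give history-constrained systems (HCS) a decidable emptiness problem. Guards come from an effective class closed under rational transductions, about which we make one of two assumptions. The first is that the class contains $\{a^nb^m : n\ge m\}$ or $\{a^nb^m : n\le m\}$, and that its members have primitive recursive witnesses for intersection with regular languages, as all context-free languages and all languages of vector addition systems with states (VASS) do. The second is that the class is generated by deterministic context-free languages.

Under either assumption, exactly one of two things happens. Either every empty HCS stays empty when its guards are replaced by suitable regular supersets, and emptiness is decidable, or every recursively enumerable language is a homomorphic image of an HCS language. The proof also gives a converse to a 1970 theorem of Hartmanis and Hopcroft. The intersection-closed full AFL generated by such a class has decidable emptiness if and only if it omits $\{a^nb^n\}$, if and only if any two of its disjoint members are regularly separable. Finally, we determine exactly which Presburger acceptance conditions make VASS guards decidable, and exactly which deterministic context-free guards can be added to coverability-VASS guards.

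## 1 Introduction

We study the emptiness problem for history-constrained systems (HCS), a model introduced by Kuijer, Purser, Sinclair-Banks and Totzke [10]. An HCS is a finite automaton whose transitions carry languages, called guards. A transition is available only when the word read so far belongs to its guard.

In [10], several kinds of guard are examined one at a time. Emptiness is decidable for regular guards and for deterministic VASS with coverability acceptance. It is undecidable for pushdown guards and for one-counter VASS with reachability acceptance. Non-deterministic coverability VASS (Cover-VASS) are left open. Behind these cases lies a general question: what makes a class of guards decidable?

There is one elementary way to prove that an HCS is empty. Replace each guard by a regular superset, and check that the resulting finite-state system accepts nothing. We call such supersets a *regular certificate*. There is also one standard way to prove undecidability, which is to express $\{a^nb^n\}$ and use it to simulate a counter machine.

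One would expect many classes to escape both methods. A class might be decidable for a subtle reason, as VASS reachability is, or undecidable without being able to count. We show that, under broad hypotheses, neither happens.

### Contributions

Guards are drawn from a class $\mathcal C$ that is closed under rational transductions, and for which one can decide whether a member meets a regular language. Our main theorems need one of the following hypotheses.

* **(A)** $\mathcal C$ contains $L_\ge=\{a^nb^m:n\ge m\}$ or $L_\le=\{a^nb^m:n\le m\}$. Moreover, each $L\in\mathcal C$ is *moderate*: some primitive recursive function, given a finite automaton, returns a word of $L$ that the automaton accepts or reports that there is none.
* **(B)** $\mathcal C$ is generated by deterministic context-free languages.

All context-free languages and all VASS languages are moderate. Hypothesis (A) assumes no machine model for the guards.

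*The dichotomy.* Under (A) or (B), emptiness is decidable if and only if every empty HCS has a regular certificate. Otherwise, HCS generate all recursively enumerable languages up to homomorphism (Theorem 4). A single algorithm, which searches for a run and for a certificate in parallel, therefore works for every such class for which any algorithm works.

The main step turns an arbitrary empty system without a certificate into an exact counter. We show that such a system has configurations at every distance from acceptance, and that these can be computed primitive recursively. A configuration at distance $n$ certifies that an unreliable counter has not dropped below $n$. That is enough to compute reliably a configuration at distance $n+1$, and so on.

*Abstract families of languages.* Hartmanis and Hopcroft [7] proved that an intersection-closed full AFL containing $\{a^nb^n\}$ contains every recursively enumerable language. For families generated by a class satisfying (A) or (B), we prove that this is the only cause of undecidability, and also the only cause of regular inseparability (Theorem 5).

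*Guards with counters.* Consider VASS guards that accept when their counters lie in a Presburger set $S\subseteq\mathbb N^d$. Emptiness is decidable if and only if, for all $y\in S$ and $p\in\mathbb N^d$, some $y+tp$ with $t\ge1$ lies in $S$ (Theorem 13). The question left open in [10] is the case $S=\mathbb N^d$.

*Context-free guards.* The rational images of a deterministic context-free language can be added to Cover-VASS guards, keeping emptiness decidable, if and only if $L_\le$ is not among them (Theorem 14).

We prove no complexity bounds. We also leave open whether either half of (A) can be dropped. In particular, we do not settle the dichotomy for arbitrary context-free classes that contain neither $L_\ge$ nor $L_\le$.

### Related work

Ginsburg and Goldstine [5] followed [7] by asking which languages generate all recursively enumerable sets as an intersection-closed full AFL. They gave conditions in both directions, such as growth and density conditions on unary languages. Kortelainen [9] settled the polynomial unary languages. Zetzsche, Kuske and Lohrey [17] showed that every non-regular language generates the arithmetical hierarchy under transductions and Boolean operations. Guards cannot be complemented, so our setting has a non-trivial decidable side.

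Well-structured transition systems (WSTS) [4] and their Noetherian generalisation [6] give sufficient conditions for decidability. Czerwiński et al. [3] showed that disjoint WSTS languages are regularly separable. Our sufficient condition (Theorem 12) adapts these ideas to guards. The new direction is the converse, from decidability to separability. For full trios in general, regular separability and intersection emptiness are independent problems [16]. Regular over-approximation is also used as an incomplete verification method for context-free intersection [12].

Lemma 10 uses Schnoebelen's technique [13] of detecting counter losses by computing a fast-growing function and then inverting it. The pumping in Appendix C is related to Jančar and Šíma's analysis of non-regular deterministic context-free languages [8]. Shakiba, Sinclair-Banks and Zetzsche [14] classify semilinear targets for one-counter systems by complexity.

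## 2 Preliminaries

We refer to [1] for rational transductions. A *full AFL* is a family of languages that contains a non-empty language and is closed under rational transductions, union, concatenation and Kleene star. We write $\mathsf{RE}$ for the recursively enumerable languages and $L_==\{a^nb^n:n\in\mathbb N\}$. The mirror images of the members of a family $\mathcal F$ form the family $\mathcal F^R$.

### 2.1 History-Constrained Systems and Guard Classes

An HCS is a finite automaton over $\Sigma$, possibly with $\varepsilon$-transitions, in which each transition $t$ has a guard $L_t\subseteq\Sigma^*$. A run may take $t$ only if the word read before $t$ lies in $L_t$. As in [10], NFA[$\mathcal C$] and DFA[$\mathcal C$] denote the HCS with guards in $\mathcal C$ whose underlying automaton is non-deterministic or deterministic, respectively.

A *guard class* is a full trio, that is, a family that contains a non-empty language and is closed under rational transductions. The class $\langle\mathcal L\rangle$ *generated* by $\mathcal L$ consists of the rational images of the members of $\mathcal L$. A guard class is *effective* if its members have finite descriptions, descriptions of rational images are computable, and it is decidable whether a given member meets a given regular language.

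Let $L$ be moderate, as defined in (A). Then membership in $L$ is primitive recursive. There is also a primitive recursive $\rho_L$ such that, whenever $L$ meets the language of an automaton with at most $s$ states, it does so in a word of length at most $\rho_L(s)$. In other words, $\rho_L$ bounds the rational index [2].

Every rational image $T(L)$ is moderate too: to find a word in $T(L)\cap R$, find $u\in L\cap T^{-1}(R)$ and then a word in $T(u)\cap R$. Context-free languages are moderate by the usual product construction. VASS languages, with coverability or reachability acceptance, are moderate because shortest runs in a fixed dimension have primitive recursive length [11].

### 2.2 Register Systems

It is convenient to give each guard its own history, which can be erased. A *register system* over $\mathcal C$ is a finite automaton, with $\varepsilon$-transitions, that has registers $1,\dots,m$. Register $k$ holds a word over an alphabet $\Sigma_k$, initially empty, and has a guard $L_k\in\mathcal C$. Each transition names one register $k$ and acts on it in two stages.

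1. It may *test* the register. In that case it is enabled only if the content lies in $L_k$.
2. It then either *appends* some $\sigma\in\Sigma_k\cup\{\varepsilon\}$ to the register or *clears* it.

The system is *destructive* if every transition that tests also clears. Let $\mathcal H(\mathcal C)$ be the family of languages of register systems, and let $\mathcal A(\mathcal C)$ be that of destructive ones.

A *regular certificate* for an HCS or a register system is a choice of a regular superset of each guard, such that the system with these supersets as guards accepts no word.

**Lemma 1.** *Let $\mathcal C$ be a guard class.*

1. *$\mathcal H(\mathcal C)$ is the family of homomorphic images of NFA[$\mathcal C$] languages, and also of DFA[$\mathcal C$] languages. The translations are computable if $\mathcal C$ is effective.*
2. *Every empty NFA[$\mathcal C$] has a regular certificate if and only if every empty register system over $\mathcal C$ has one.*
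3. *$\mathcal H(\mathcal C)$ and $\mathcal A(\mathcal C)$ are intersection-closed full AFLs, and $\mathcal A(\mathcal C)$ is the least one containing $\mathcal C$.*

*Proof Idea (Full proof in Appendix A).* The content of a register is a rational function of the sequence of transitions taken so far. ∎

### 2.3 Emptiness and Certificates

**Theorem 2 (Hartmanis and Hopcroft [7]).** *An intersection-closed full AFL that contains $L_=$ contains $\mathsf{RE}$.*

**Proposition 3.** *Let $\mathcal C$ be an effective guard class.*

1. *There is a procedure that decides emptiness for every system over $\mathcal C$ that is non-empty or has a regular certificate.*
2. *If $L_=\in\mathcal H(\mathcal C)$, then $\mathcal H(\mathcal C)=\mathsf{RE}$ and emptiness of DFA[$\mathcal C$] is undecidable. The same holds for $\mathcal A(\mathcal C)$ and destructive systems.*

*Proof.* For (1), enumerate candidate runs and candidate certificates in parallel. Effectivity lets us check membership in a guard and inclusion of a guard in a regular language. A system with regular guards becomes a finite automaton by a product construction.

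For (2), guards are decidable languages, so all languages of systems are in $\mathsf{RE}$. Theorem 2 gives equality. Now fix a system with an undecidable language, and intersect it with a given singleton $\{w\}$. ∎

## 3 The Dichotomy for HCS

The main results of this paper are the following two theorems.

**Theorem 4.** *Let $\mathcal C$ be an effective guard class satisfying (A) or (B). The following are equivalent.*

1. *Emptiness of NFA[$\mathcal C$] is decidable.*
2. *Every empty NFA[$\mathcal C$] has a regular certificate.*
3. *Any two disjoint languages in $\mathcal H(\mathcal C)$ are separated by a regular language.*
4. *$L_=\notin\mathcal H(\mathcal C)$.*
5. *$\mathcal H(\mathcal C)\ne\mathsf{RE}$.*

*If these fail, emptiness is undecidable already for DFA[$\mathcal C$].*

**Theorem 5.** *Let $\mathcal C$ be an effective guard class satisfying (A) or (B). The same five statements are equivalent when NFA[$\mathcal C$] is replaced by destructive register systems, and $\mathcal H(\mathcal C)$ by the intersection-closed full AFL $\mathcal A(\mathcal C)$ generated by $\mathcal C$.*

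Applying Theorem 5 to $\langle\{K,K',L_\ge\}\rangle$ gives the following.

**Corollary 6.** *Let $K$ and $K'$ be disjoint moderate languages that no regular language separates. Then the intersection-closed full AFL generated by $K$, $K'$ and $L_\ge$ is $\mathsf{RE}$.*

### 3.1 Systems without Certificates

Throughout this subsection, $M$ is a register system over $\mathcal C$ that is empty and has no regular certificate. Its guards are $L_1,\dots,L_m$.

We use the following construction twice. Suppose that $N_1,\dots,N_m$ are NFAs without $\varepsilon$-transitions, with $L_k\subseteq L(N_k)$. They do not form a certificate. Hence $M$ with the guards $L(N_k)$ has an accepting run, say through the states $q_0,\dots,q_T$.

For each test in this run, fix an accepting run of the relevant $N_k$ on the tested word, and call it a *track* of register $k$. Suppose the test is made by the transition from time $t$ to time $t+1$. Let $t'\le t$ be the last time at which register $k$ has just been cleared, or $0$ if there is none. The track is *alive* at the times $t',\dots,t$.

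At each of these times the register holds a prefix of the tested word, so the track has a current state. Let $S_k^t$ be the set of current states of the tracks of register $k$ that are alive at time $t$. If $M$ is destructive, at most one track per register is alive at any time.

A *set configuration* is a tuple $(q,U_1,\dots,U_m)$ of a state and finite sets $U_k\subseteq\Sigma_k^*$. The system runs on set configurations as follows. A test succeeds if $U_k\cap L_k\neq\emptyset$, appending $\sigma$ gives $U_k\sigma$, and clearing gives $\{\varepsilon\}$. The *distance* of a set configuration is the least number of transitions that lead from it to a final state, or $\infty$ if there is no such run.

**Lemma 7.** *For every $n\ge1$ there is a set configuration of distance exactly $n$. If $M$ is destructive, its sets can be chosen with at most one word each. If the guards are moderate, it can be computed from $n$ primitive recursively.*

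*Proof.* Fix $n\ge0$. We find a set configuration of distance $n+1$. The *type* of $u\in\Sigma_k^*$ is
$$\mathrm{tp}(u)=\{v\in\Sigma_k^{\le n}:uv\in L_k\}.$$
Whether $(q,U_1,\dots,U_m)$ has distance at most $n$ depends only on $q$ and on the sets of types $\mathrm{tp}(U_k)$. The property is preserved when these sets grow.

For $\ell\in\mathbb N$, define $N_k$ as follows. Its states are the subsets of $\Sigma_k^{\le n}$, its initial state is $\mathrm{tp}(\varepsilon)$, and its final states are those containing $\varepsilon$. Its transitions are
$$\mathrm{tp}(u)\xrightarrow{\sigma}\mathrm{tp}(u\sigma)\qquad\text{for }|u|<\ell\text{ and }\sigma\in\Sigma_k.$$
It accepts every word of $L_k$ of length at most $\ell$.

Choose $\ell$ so that $L_k\subseteq L(N_k)$ for all $k$. This is possible because the set of transitions eventually stops growing with $\ell$. For moderate guards we can be explicit. The number $s_k$ of states of $N_k$ does not depend on $\ell$, and the complement of $L(N_k)$ has an automaton with $2^{s_k}$ states. So $\ell=\max_k\rho_{L_k}(2^{s_k})$ suffices, and this is primitive recursive in $n$.

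Take a run and tracks as above. Call time $t$ *good* if the set configurations $(q_t,U_1,\dots,U_m)$ with $\mathrm{tp}(U_k)=S_k^t$ have distance at most $n$. Time $T$ is good. Time $0$ is not, because $S_k^0\subseteq\{\mathrm{tp}(\varepsilon)\}$ and $M$ is empty. So there is a time $t$ that is not good while $t+1$ is good.

For each track of register $k$ alive at time $t$, put into $U_k$ one word of length at most $\ell$ whose type is the current state of the track. If the track takes a transition of $N_k$ in the next step, choose a word $u$ that gives rise to that transition.

The next transition of the run is enabled in $c=(q_t,U_1,\dots,U_m)$. Indeed, if it tests register $k$, then its own track is in a final state, so the word chosen for that track lies in $L_k$. The successor $(q_{t+1},U_1',\dots,U_m')$ satisfies $\mathrm{tp}(U_k')\supseteq S_k^{t+1}$ for all $k$, so it has distance at most $n$. Since $t$ is not good, $c$ has distance exactly $n+1$.

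If $M$ is destructive, then $|U_k|\le1$. If the guards are moderate, exhaustive search over words of length at most $\ell$ finds such a configuration primitive recursively. ∎

We also need the dual statement. A *query* is a tuple $(q,V_1,\dots,V_m)$ of a state and finite sets $V_k\subseteq\Sigma_k^*$. An ordinary configuration $(q,u_1,\dots,u_m)$ *satisfies* it if $u_kV_k\subseteq L_k$ for all $k$. The *depth* of a query is the least length of a run from the initial configuration to one that satisfies it, or $\infty$ if there is no such run.

**Lemma 8.** *Suppose the guards are moderate. From $n\ge1$ one can primitive recursively compute a query of depth exactly $n$. If $M$ is destructive, its sets can be chosen with at most one word each.*

*Proof.* Fix $n\ge0$, and now let $\mathrm{tp}(v)=\{u\in\Sigma_k^{\le n}:uv\in L_k\}$. Whether a query has depth at most $n$ depends only on its state and on the sets $\mathrm{tp}(V_k)$.

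The states of $N_k$ are again the subsets of $\Sigma_k^{\le n}$. Those containing $\varepsilon$ are initial, and $\mathrm{tp}(\varepsilon)$ is final. The transitions are $\mathrm{tp}(\sigma v)\xrightarrow{\sigma}\mathrm{tp}(v)$ for $|v|<\ell$. Again $N_k$ accepts all words of $L_k$ of length at most $\ell$, and the same explicit choice of $\ell$ gives $L_k\subseteq L(N_k)$.

Take a run and tracks. Call $t$ *good* if the queries $(q_t,V_1,\dots,V_m)$ with $\mathrm{tp}(V_k)=S_k^t$ have depth at most $n$. Time $0$ is good, because words of initial type lie in $L_k$. Time $T$ is not, because $M$ cannot reach $q_T$. Choose $t$ good with $t+1$ not good.

For each track of register $k$ alive at time $t+1$, put into $V_k'$ one word of length at most $\ell$ whose type is the current state of the track. If the track has just taken a transition of $N_k$, choose a word $v$ that gives rise to that transition.

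Define $V_k$ from the transition of $M$ between times $t$ and $t+1$. If it does not name register $k$, let $V_k=V_k'$. Otherwise, start from $\sigma V_k'$ if it appends $\sigma$, or from $\emptyset$ if it clears, and add $\varepsilon$ if it tests. Then $\mathrm{tp}(V_k)=S_k^t$ for all $k$.

As $t$ is good, some configuration reachable in at most $n$ steps satisfies $(q_t,V_1,\dots,V_m)$. It enables the transition, and its successor satisfies $(q_{t+1},V_1',\dots,V_m')$. For a cleared register this holds because the words in $V_k'$ have initial types. This query therefore has depth exactly $n+1$, and exhaustive search finds such a query. ∎

A *timer* is a language $G\subseteq\Delta^*b^*$, where $a,b\notin\Delta$, for which there is a primitive recursive sequence $g_1,g_2,\ldots\in\Delta^*$ with
$$g_nb^j\in G\iff j\ge n .$$
Nothing is required of $G$ on other words of $\Delta^*$.

**Lemma 9.** *Suppose the guards are moderate. Let $\mathcal F=\mathcal H(\mathcal C)$, or let $\mathcal F=\mathcal A(\mathcal C)$ if $M$ is destructive. Then $\mathcal F$ and $\mathcal F^R$ both contain a timer.*

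*Proof.* Encode a set configuration or a query as $q\,x_1\$\cdots x_m\$$, where $x_k$ lists the words of the $k$-th set, each preceded by $\#$. Rename letters so that $a$ and $b$ do not occur. When $\mathcal F=\mathcal A(\mathcal C)$, only sets with at most one word are encoded.

Let $G$ consist of the words $gb^j$ where $g$ encodes a set configuration of distance at most $j$. By Lemma 7, $G$ is a timer. To accept it, give register $k$ the guard
$$\{\#u_1\cdots\#u_r\$v: u_iv\in L_k\text{ for some }i\},$$
which is a rational image of $L_k$. Copy $x_k\$$ into register $k$. Simulate $M$ from $q$ to a final state, reading one $b$ per transition, and then read $b^*$. After each simulated clear, append $\#\$$.

When $\mathcal F=\mathcal A(\mathcal C)$, keep the guard $L_k$ and load the single word instead. If the set is empty, the finite control forbids tests of register $k$ until it has been cleared.

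Let $G'$ consist of the words $b^jg$ where $g$ encodes a query of depth at most $j$. By Lemma 8, its mirror image is a timer. To accept $G'$, give register $k$ the guard
$$L_k\cup\{u\#v_1\cdots\#v_r: r\ge1,\ uv_r\in L_k\},$$
which is again a rational image of $L_k$. Read $b^*$, and then simulate $M$ from its initial configuration, reading one $b$ per transition. Check that the state reached is that of the query. For each listed word $v$, append $\#v$ to its register and test.

When $\mathcal F=\mathcal A(\mathcal C)$, keep the guard $L_k$. If a word is listed for register $k$, append it, then test and clear. ∎

### 3.2 From Timers to Exact Counters

A timer is useful only if we can force the words $g_n$ to be written correctly. The language $L_\ge$ provides counters that may lose value, so it cannot force this alone. It can, however, make any error visible as a drop in one designated counter.

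**Lemma 10.** *Let $\mathcal F$ be an intersection-closed full AFL containing $L_\ge$, and let $g_1,g_2,\ldots\in\Delta^*$ be primitive recursive. There is a language $K\subseteq a^*\Delta^*b^*$ in $\mathcal F$ such that:*

1. *$a^ng_{n+1}b^n\in K$ for all $n\ge0$;*
2. *if $a^nhb^{n'}\in K$ with $h\in\Delta^*$ and $n'\ge n$, then $n'=n$ and $h=g_{n+1}$.*

*Proof Idea (Full proof in Appendix B).* Following [13], expand $n$ into a large budget, compute $g_{n+1}$ within that budget, and contract the budget again. Any loss during the computation makes the result smaller than $n$. ∎

We use the following *chaining* observation. Let $B$ be a regular set of blocks, each ending in a marker $\diamond$ that occurs nowhere else in the block. Let $P\subseteq BB$ belong to an intersection-closed full AFL. The non-empty sequences of blocks in which every two consecutive blocks form a word of $P$ make up the language
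$$P^*(B\cup\{\varepsilon\})\ \cap\ BP^*(B\cup\{\varepsilon\}),$$
which belongs to the same family.

**Lemma 11.** *An intersection-closed full AFL that contains $L_\ge$ and a timer contains $L_=$.*

*Proof.* Let $G$ be the timer, with words $g_n$, and take $K$ from Lemma 10. Let $X$ consist of the words
$$a^{n_0}h_1b^{n_0'}\diamond\;a^{n_1}h_2b^{n_1'}\diamond\;\cdots\;a^{n_r}h_{r+1}b^{n_r'}\diamond\ \in\ (K\diamond)^+$$
such that $n_0=0$ and, for $1\le i\le r$,
$$n_i\le n_{i-1}'+1\qquad\text{and}\qquad h_ib^{n_i'}\in G.$$
Both conditions concern two consecutive blocks, and they define rational images of $L_\ge$ and of $G$. By chaining, $X$ is in the family.

We show by induction that $n_i=n_i'=i$ and $h_{i+1}=g_{i+1}$. For $i=0$ we have $n_0'\ge0=n_0$, and Lemma 10(2) applies. Let $i\ge1$. The first condition gives $n_i\le i$. Since $h_i=g_i$, the second gives $n_i'\ge i$. So $n_i'\ge n_i$, and Lemma 10(2) yields $n_i=n_i'=i$ and $h_{i+1}=g_{i+1}$.

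Conversely, these values give a word of $X$ for every $r$. Keeping only the letters $a$ and $b$ of the last block therefore maps $X$ onto $L_=$. ∎

### 3.3 Proof of Theorems 4 and 5

For Theorem 4, let $\mathcal F=\mathcal H(\mathcal C)$. By Lemma 1 we may work with register systems. For Theorem 5, let $\mathcal F=\mathcal A(\mathcal C)$ and consider destructive systems only.

Proposition 3 gives (2)⇒(1)⇒(4), the equivalence of (4) and (5), and the last sentence of Theorem 4.

For (2)⇒(3), take two systems with disjoint languages. Their product is empty, so it has a certificate. Put the regular supersets from this certificate into the first system. Its language is then regular, contains the first language, and misses the second.

For (3)⇒(5), note that $L_=$ and its complement lie in $\mathsf{RE}$ and are not regularly separable.

It remains to prove (4)⇒(2). Assume (A), and suppose that some empty system has no certificate. By Lemma 9, both $\mathcal F$ and $\mathcal F^R$ contain a timer. If $L_\ge\in\mathcal C$, then Lemma 11 gives $L_=\in\mathcal F$. If $L_\le\in\mathcal C$, then $\mathcal F^R$ is an intersection-closed full AFL that contains $L_\ge$, after renaming letters. So $L_=\in\mathcal F^R$, and hence $L_=\in\mathcal F$.

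Now assume (B). If $L_\le\in\mathcal C$, then (A) holds, since context-free languages are moderate. Otherwise, (2) holds by Lemma 15 and Theorem 12 below, whose proofs do not use Theorems 4 and 5. ∎

## 4 HCS with Ladder-Free Guards

We next give a sufficient condition for certificates to exist. It does not need moderate guards. A *ladder* for $L$ is an infinite sequence of pairs of words $(u_i,v_i)$ such that
$$u_iv_i\in L\quad\text{and}\quad u_jv_i\notin L\qquad\text{for all }i<j.$$
For example, $(a^i,b^i)$ is a ladder for $L_\le$. Having no ladder is a language-theoretic form of the Noetherian condition of [6].

**Theorem 12.** *Let $\mathcal C$ be generated by ladder-free languages. Then all members of $\mathcal C$ are ladder-free, and every empty HCS or register system over $\mathcal C$ has a regular certificate. If $\mathcal C$ is effective, emptiness is decidable.*

*Proof.* Suppose that $(u_i,v_i)$ is a ladder for $T(L)$, where the transducer $T$ outputs at most one letter per step. Choose accepting paths with output $u_iv_i$ and input $u_i'v_i'\in L$, cut at a point where exactly $u_i$ has been output. Infinitely many of them have the same state at the cut. For these indices, $u_j'v_i'\in L$ would imply $u_jv_i\in T(L)$. So they give a ladder for $L$. This proves the first claim.

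Now suppose that an empty register system has no certificate. Lemma 7 gives set configurations $c_n=(q_n,U_1^n,\dots,U_m^n)$ of distance $n$, with accepting paths $\pi_n$ of length $n$. Keep infinitely many indices that share the same $q_n$.

For $i<j$, the path $\pi_i$ cannot be followed from $c_j$, so one of its tests fails. This test concerns a register $k$ that $\pi_i$ has not yet cleared, since otherwise its outcome would not depend on the starting sets. Let $v$ be the word appended to that register so far. Then $uv\in L_k$ for some $u\in U_k^i$, while $U_k^jv\cap L_k=\emptyset$.

For each $i$ there are finitely many possible triples $(k,u,v)$. By thinning out the later indices for each $i$ in turn, we may assume that the triple $(k_i,u_i,v_i)$ depends only on $i$. We may then assume that $k_i=k$ is constant. As $u_j\in U_k^j$, the pairs $(u_i,v_i)$ form a ladder for $L_k$, a contradiction. Lemma 1 and Proposition 3 complete the proof. ∎

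Languages of upward-compatible WSTS are ladder-free. Among the states reached after $u_i$ on accepting runs for $u_iv_i$, some later state simulates an earlier one.

The words of non-zero weight in a weighted automaton over $\mathbb Q$ also form a ladder-free language. A ladder would give arbitrarily large triangular submatrices with non-zero diagonal in the Hankel matrix, which has finite rank. Theorem 12 allows guards of these two kinds to be mixed freely.

## 5 HCS with VASS Guards

Let $S\subseteq\mathbb N^d$ be a non-empty Presburger set. An *$S$-VASS* is a non-deterministic $d$-dimensional VASS, with $\varepsilon$-transitions, that starts with zero counters and accepts in a final state with its counter vector in $S$. Cover-VASS are the case $S=\mathbb N^d$, and reachability acceptance is the case $S=\{\mathbf 0\}$. The $S$-VASS languages form a guard class, which is effective because VASS reachability is decidable (see [11]).

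Call $S$ *recurrent* if, for all $y\in S$ and $p\in\mathbb N^d$, there is $t\ge1$ with $y+tp\in S$.

**Theorem 13.** *Let $S$ be a non-empty Presburger set. If $S$ is recurrent, emptiness of NFA[$S$-VASS] is decidable. This remains true when different guards use different recurrent Presburger sets, of any dimensions. If $S$ is not recurrent, emptiness of DFA[$S$-VASS] is undecidable.*

*Proof.* Suppose that $y$ and $p$ violate recurrence, so $p\ne\mathbf 0$. Consider the $S$-VASS that reads $a^nb^m$, adds $p$ for each $a$, subtracts $p$ for each $b$, and finally adds $y$. It accepts exactly when $n\ge m$ and $y+(n-m)p\in S$, that is, when $n=m$. Proposition 3 gives undecidability.

Now let $S$ be recurrent. By Theorem 12, it suffices to show that $S$-VASS languages are ladder-free. Suppose that $(u_i,v_i)_{i\ge0}$ is a ladder. Fix an accepting run on each $u_iv_i$. Let it be in configuration $(q_i,x_i)$ after $u_i$, and end with counters $y_i\in S$.

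Write $S$ as a Boolean combination of linear inequalities $\lambda(x)\ge c$ and congruences modulo some $\mu$. Passing to a subsequence and renumbering, we may assume that:

* all $q_i$ are equal, and $x_0\le x_1\le\cdots$;
* all $x_i$ are congruent modulo $\mu$;
* for each linear form $\lambda$ in the formula, the sequence $\lambda(x_i)$ is constant or strictly monotone.

For $j>0$, the word $u_jv_0$ has a run to a final state with counters $y_0+x_j-x_0$. Hence this vector is not in $S$.

Let $p=x_1-x_0\in\mathbb N^d$. For all sufficiently large $j$ and $t$, the vectors $y_0+x_j-x_0$ and $y_0+tp$ satisfy the same atomic formulas. So $y_0+tp\notin S$ for all large $t$. Take the largest $t\ge0$ with $y_0+tp\in S$. This point and $p$ violate recurrence, a contradiction. ∎

Upward-closed sets, congruence conditions and $\{x_1\ne x_2\}$ are recurrent. In particular, emptiness is decidable for non-deterministic Cover-VASS guards. The set $\{\mathbf 0\}$ and the majority condition $\{x_1>x_2\}$ are not recurrent.

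## 6 HCS with Context-Free Guards

Unrestricted context-free guards make emptiness undecidable [10]. For a deterministic generator, we can say exactly when it is compatible with Cover-VASS guards.

**Theorem 14.** *Let $L$ be a deterministic context-free language, and let $\mathcal C$ be generated by $L$ and all Cover-VASS languages. The following are equivalent.*

1. *Emptiness of NFA[$\mathcal C$] is decidable.*
2. *$L_\le$ is not a rational image of $L$.*
3. *$L$ is ladder-free.*

The key is the next lemma, which also completes case (B) of Theorems 4 and 5.

**Lemma 15.** *If a deterministic context-free language $L$ has a ladder, then $L_\le$ is a rational image of $L$.*

*Proof Idea (Full proof in Appendix C).* Suppose that $L_\le$ is not a rational image. Then inserting many copies of an idempotent factor at a suitable place in the stack cannot destroy an accepted continuation. Factorisation forests extend this from one insertion to arbitrary sequences of stacks, which excludes ladders. ∎

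*Proof of Theorem 14.* If $L_\le\in\mathcal C$, then $L_==L_\le\cap L_\ge$ lies in $\mathcal H(\mathcal C)$, and emptiness is undecidable. So (1)⇒(2). Lemma 15 gives (2)⇒(3). Cover-VASS languages are ladder-free, so Theorem 12 gives (3)⇒(1). ∎

For example, the lossy stack $\{u\#v^R:v\text{ is a scattered subword of }u\}$ is a WSTS language by Higman's lemma, so it lies on the decidable side.

## A Missing Proofs from Section 2

*Proof of Lemma 1.* Given an HCS, use one register with guard $L_t$ for each transition $t$. Simulate $t$ by testing its register and then appending its label to every register. This preserves the language for any choice of guards. So a certificate for the register system is also one for the HCS.

Conversely, take a register system with transition set $\Theta$. For $\pi\in\Theta^*$, let $\gamma_k(\pi)$ be the word appended to register $k$ since its last clear in $\pi$, or since the start if there is none. This is a total rational function: a transducer guesses the last clear, as in the Kleene star construction of [10].

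Let each transition read its own name. Guard the tests of register $k$ by $\gamma_k^{-1}(L_k)\in\mathcal C$, and all other transitions by $\Theta^*$. The result is a DFA[$\mathcal C$] whose language is the set of accepting runs. A homomorphism recovers the original language. This proves (1).

Suppose this DFA[$\mathcal C$] has a certificate. Let $R_k$ be the intersection of the supersets assigned to the tests of register $k$. The language $\{u:\gamma_k^{-1}(u)\subseteq R_k\}$ is the complement of $\gamma_k(\Theta^*\setminus R_k)$, so it is regular, and it contains $L_k$. An accepting run of the register system with these guards would be accepted by the HCS with its certificate. So these languages form a certificate, which proves (2).

For (3), product constructions give closure under intersection and rational transductions. The usual automata constructions give union, concatenation and star, provided all registers are cleared between factors. These constructions preserve destructiveness, and clearly $\mathcal C\subseteq\mathcal A(\mathcal C)$.

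Finally, take a destructive system and cut $\pi\in\Theta^*$ after each clear of register $k$. Every test of $k$ is then the last transition of a segment. Let $Y_k$ be the set of segments that end either in a clear without a test or in a successful test. It is the union of a regular language and a rational image of $L_k$.

All tests of $k$ succeed exactly when $\pi\in Y_k^*\Theta_k^*$, where $\Theta_k$ is the set of transitions that do not clear $k$. The accepting runs are the intersection of these languages with a regular language. So the language of the system lies in every intersection-closed full AFL containing $\mathcal C$. ∎

## B Missing Proofs from Section 3

*Proof of Lemma 10.*

*Step 1: Lossy programs.* A *lossy program* has finitely many states, counters over $\mathbb N$, and rules. A rule has a source state, a target state, an output word in $\Delta^*$, and finitely many constraints on the old and new counter values. Writing new values with a prime, each constraint has the form $y'\le x+c$, $x=c$ or $y'=c$, for counters $x,y$ and an integer $c$. When we list a rule, every counter $y$ whose new value is not mentioned is subject to $y'\le y$.

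Write a run as a sequence of blocks. Each block gives a state, the counter values in unary, and the next rule if there is one. The conditions on states and the equality constraints are regular. The pairs of consecutive blocks that meet the inequalities form a finite union of finite intersections of rational images of $L_\ge$. By chaining, the encoded runs form a language in $\mathcal F$.

*Step 2: A budget.* Take a deterministic counter machine $P$ with output, and with counters $z,y_1,\dots,y_r$, that behaves as follows. Started with $z=n$ and all $y_i=0$, it outputs $g_{n+1}$ and halts with these same counter values. As the sequence $g$ is primitive recursive, we can choose $P$ so that the sum of its counters is bounded by a primitive recursive function of $n$.

Let $f_0(x)=x+1$ and $f_{i+1}(x)=f_i^{x+1}(x)$, where the exponent denotes iteration. Each $f_i$ is strictly increasing and satisfies $f_i(x)>x$. Every primitive recursive function is eventually bounded by some $f_i$. So we can fix $k\ge1$ and $c\in\mathbb N$ such that $f_k(n+c)$ bounds the sum of the counters of $P$, for all $n$.

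Introduce further counters $x$ and $e=(e_k,\dots,e_0)$, and define
$$\Phi(e;x)=f_k^{e_k}\circ\cdots\circ f_0^{e_0}(x).$$
This function is strictly increasing in each argument, and
$$\Phi(\dots,e_0+1;x)=\Phi(\dots,e_0;x+1),$$
$$\Phi(\dots,e_{i+1}+1,0,0,\dots,0;x)=\Phi(\dots,e_{i+1},x+1,0,\dots,0;x).$$
Used from left to right, these identities decrease $e$ lexicographically. They therefore rewrite $(1,0,\dots,0;x)$ into $(0,\dots,0;f_k(x))$.

The following *budget rules*, for $0\le i<k$, allow each identity to be used in either direction.

* $e_0'\le e_0-1$ and $x'\le x+1$.
* $e_0'\le e_0+1$ and $x'\le x-1$.
* $e_0=\dots=e_i=0$, $\ e_{i+1}'\le e_{i+1}-1$ and $e_i'\le x+1$.
* $e_0=\dots=e_{i-1}=0$, $\ e_{i+1}'\le e_{i+1}+1$, $\ e_i'=0$, $\ x'\le x$ and $x'\le e_i-1$.

No budget rule increases $\Phi$. For the first three rules this is immediate from monotonicity. For the last, the new value is at most
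$$\Phi(\dots,e_{i+1}+1,0,\dots,0;x')=\Phi(\dots,e_{i+1},x'+1,0,\dots,0;x'),$$
and this is at most the old value.

*Step 3: The program.* The program starts with $z=n$ and all other counters zero. It has five phases.

1. Apply the rule $e_k'=1$, $x'\le z+c$.
2. Apply any number of budget rules.
3. Simulate $P$, with its output, until it halts. An increment of a counter $y$ of $P$ becomes $y'\le y+1$, $x'\le x-1$. A decrement becomes $y'\le y-1$, $x'\le x+1$. A zero test becomes $y=0$.
4. Apply any number of budget rules.
5. Apply the rule $e_k=1$, $z'\le z$, $z'\le x-c$.

Let $K$ consist of the words $a^nhb^{n'}$ such that some complete run starts with $z=n$, outputs $h$ and ends with $z=n'$. It is a rational image of the encoded runs, so $K\in\mathcal F$.

*Step 4: Correctness.* For (1), use no losses. Phase 2 brings $x$ to $f_k(n+c)$, which pays for the increments in phase 3. Since $P$ restores its counters, phase 4 can reverse phase 2. The run then ends with $z=n$.

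For (2), take a run with $n'\ge n$. Let $z^-,x^-,e^-$ be the values at the start of phase 3, and $z^+,x^+,e^+$ those at its end. Outside phase 3, $z$ never increases, so
$$z^-\le n\le n'\le z^+.$$
Budget rules never increase $\Phi$, so
$$\Phi(e^-;x^-)\le f_k(n+c)\le f_k(n'+c)\le\Phi(e^+;x^+).$$
Since $e^+\le e^-$, strict monotonicity gives $x^-\le x^+$.

In phase 3, the sum $x+z+\sum_iy_i$ never increases. A step preserves it only if all inequalities on these counters hold with equality. The sum starts at $x^-+z^-$, and it ends at a value of at least $x^++z^+\ge x^-+z^-$.

So the sum is constant, and $z^-=z^+$. It follows that $z^-=n=n'$ and that $P$ was simulated exactly on input $n$. Thus $h=g_{n+1}$. ∎

## C Missing Proofs from Section 6

*Proof of Lemma 15.* Suppose that $L$ has a ladder and that $L_\le$ is not a rational image of $L$. Adding an end marker changes neither fact. So, by the standard normal form (see, for example, [8]), we may assume that $L$ is accepted by empty stack by a deterministic pushdown automaton whose $\varepsilon$-moves only pop. Stacks are written with the top on the left.

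*Step 1: Notation.* Let $[r\,s\,r']$ be the set of inputs that lead from state $r$ with stack $s$ to state $r'$ with the empty stack. Let $L(r,s)=\bigcup_{r'}[r\,s\,r']$. By determinism,
$$w\in[r\,s\,r']\quad\text{implies}\quad\big(wv\in L(r,st)\iff v\in L(r',t)\big).\tag{$*$}$$

Consider the configurations reached on the words $u_i$ of the ladder, and keep infinitely many that share a state $q$. We obtain reachable configurations $(q,s_i)$ with
$$v_i\in L(q,s_i)\quad\text{and}\quad v_i\notin L(q,s_j)\qquad\text{for }i<j.\tag{$**$}$$
The $s_i$ are distinct, so we may assume that they are non-empty.

A finite transducer can read a stack $s$ from the bottom and, exactly when $(q,s)$ is reachable, output an input that leads to it. Its states are the pairs $(r,X)$ of a state and a top symbol. Let $\beta$ be a stack word no longer than the longest word pushed by a rule. If some input leads from $(r,X)$ to $(r',X'\beta)$, fix one such input $w$, and add a transition from $(r,X)$ to $(r',X')$ that reads $\beta^R$ and outputs $w$. The transducer starts at the initial pair, and finishes by reading $X$ from a pair $(q,X)$. The empty stack is handled as a single extra case.

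Every accepting path of this transducer describes a run. Conversely, a run to $(q,s)$ gives such a path when it is cut after the moves that push symbols which are never exposed again. Hence the set of $s$ with $(q,s)$ reachable is regular, and
$$K_q=\{s^R\#v:(q,s)\text{ is reachable and }v\in L(q,s)\}$$
is a rational image of $L$.

The *type* $\tau(s)$ of a stack word records three things:

* the pairs $(r,r')$ with $[r\,s\,r']\ne\emptyset$;
* the pairs $(r,r')$ with $\varepsilon\in[r\,s\,r']$;
* the syntactic class of $s$ for the regular set above.

Then $\tau$ is a morphism into a finite monoid.

*Step 2: Long idempotent stretches.*

**Claim 1.** *Let $x_1,\dots,x_{h'}$ have the same idempotent type, and let $|v|<h\le h'$. Then $v\in L(r,x_1\cdots x_ht)$ if and only if $v\in L(r,x_1\cdots x_{h'}t)$.*

If either run accepts, then both pop $x_1,\dots,x_h$ in the same way. They pop one of these factors without reading input, arriving in some state $r'$. The second component of the common type is an idempotent partial function, so it fixes $r'$. Both runs therefore pop all the remaining $x_i$ without reading input. They reach $(r',t)$ with the same input left, which proves the claim.

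*Step 3: Inserting idempotents.*

**Claim 2.** *Let $(q,pt)$ be reachable and $[q\,p\,r]\ne\emptyset$. Let $\tau(x)$ be idempotent, with $\tau(px)=\tau(p)$. If $v\in L(r,t)$, then $v\in L(r,x^nt)$ for all $n>|v|$.*

Suppose not. By Claim 1, $v\notin L(r,x^nt)$ for all $n>|v|$.

For every $N$ we have $[q\,px^N\,r]\ne\emptyset$. When $N$ is large, some state $r'$ repeats at the boundaries between the copies of $x$. Since $\tau(px^i)=\tau(p)$ and $\tau(x^{i+1})=\tau(x)$ for all $i\ge0$, there are words
$$w\in[q\,p\,r'],\qquad y\in[r'\,x\,r'],\qquad y'\in[r'\,x\,r].$$
Let $h=|v|+1$ and
$$J=\{a^nb^m:wy^{hm}y'v\in L(q,px^{hn+1}t)\}.$$
All these stacks have the same type as $pt$, so the configurations are reachable. Hence $J$ is a rational image of $K_q$.

For $n\ge m$, property $(*)$ shows that $a^nb^m\in J$ if and only if $v\in L(r,x^{h(n-m)}t)$. This holds exactly when $n=m$. So $Jb^*=L_\le$ is a rational image of $L$, a contradiction. This proves the claim.

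*Step 4: Stable sequences.* Call an infinite sequence $(s_i)$ of stack words *stable* if its members all have the same type and the following holds for every $i$, every $\ell$, and all sufficiently large $j$:

> Whenever $(q,ps_it)$ is reachable, $[q\,p\,r]\ne\emptyset$, $|v|\le\ell$ and $v\in L(r,s_it)$, we also have $v\in L(r,s_jt)$.

Constant sequences are stable, and so are subsequences of stable sequences.

**Claim 3.** *Let $(x_i)$ be stable. Then $(x_iz_i)$ is stable in each of two cases:*

* *(a) $(z_i)$ is stable;*
* *(b) the common type $e$ of the $x_i$ is idempotent, and $z_i$ is a product of $k_i\ge1$ words of type $e$, where $k_i\to\infty$.*

In both cases the words $x_iz_i$ all have the same type. Fix $i$ and $\ell$, let $j$ be large, and take $p,r,t,v$ as in the definition, with $v\in L(r,x_iz_it)$.

Stability of $(x_i)$ gives $v\in L(r,x_jz_it)$. So $v=v'v''$ with $v'\in[r\,x_j\,r']$ and $v''\in L(r',z_it)$. Moreover, $(q,px_jz_it)$ is reachable and $[q\,px_j\,r']\ne\emptyset$. It remains to show that $v''\in L(r',z_jt)$.

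In case (a), this is stability of $(z_i)$. In case (b), apply Claim 2 to insert copies of $z_j$ below $px_j$. This gives $v''\in L(r',z_j^{\ell+1}z_it)$. Once $k_j>\ell$, Claim 1 removes all factors of type $e$ after the first copy of $z_j$, so $v''\in L(r',z_jt)$. In both cases the threshold for $j$ depends only on $i$ and $\ell$. This proves the claim.

*Step 5: Deriving the contradiction.* Letters have *height* $0$. A word has height at most $H+1$ if it is a product of one or two words of height at most $H$, or of any positive number of such words that share an idempotent type. Simon's factorisation forest theorem [15] states that, for a morphism into a finite monoid, the heights of non-empty words are bounded.

We show by induction on $H$ that every infinite sequence of words of height at most $H$ has a stable subsequence. For $H=0$, take a constant subsequence.

For the inductive step, fix a factorisation of each word as in the definition. Pass to a subsequence in which the number of factors is either constant, or tends to infinity with one common idempotent type. In the first case, apply the induction hypothesis at each position in turn, and use Claim 3(a). In the second case, apply it to the first factors, and use Claim 3(b).

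Hence the sequence $(s_i)$ from Step 1 has a stable subsequence. Taking $p=t=\varepsilon$ and $r=q$ gives $v_i\in L(q,s_j)$ for some $i<j$. This contradicts $(**)$. ∎
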